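\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\cL}{\mathcal{L}}

\title{Rounds, Communication and Utility Gap in Single-Prover Rational Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A rational proof has utility gap $\gamma$ if, with payments in $[0,1]$, a wrong answer costs the prover at least $1/\gamma$. The basic rational proof counts the ones among $n$ bits using Brier's scoring rule, and has gap $n^2$.

We show that one random challenge improves this to $O(n^{3/2})$. The protocol uses $O(\log n)$ communication and reads one input bit.

We then prove three lower bounds for parity. All assume that the verifier's challenges do not depend on the input, as in every public-coin protocol. If communication and queries are polylogarithmic, the exponent $3/2$ is optimal for protocols consisting of an answer, a challenge and a response. The other two bounds are for non-adaptive verifiers, whose coins alone determine the positions read. In one round, with the same costs, Brier's exponent $2$ is optimal. With a constant number $k$ of prover messages and $q$ queries, the best possible gap $\Theta(n/q)$ requires $\Theta((n/q)^{1/k})$ bits from the prover. For non-adaptive verifiers with polylogarithmic costs, we also show that near-linear gap takes $\Theta(\log n/\log\log n)$ rounds with one prover, whereas three rounds suffice with two.
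\end{abstract}

\section{Introduction}

A client who pays a server to compute on a large data set wants to trust the result without reading the data. Rational proofs, introduced by Azar and Micali~\cite{AM12}, achieve this through the payment. The client (the \emph{verifier}) talks briefly to the server (the \emph{prover}), looks at a few input bits, and computes a reward. A prover who maximizes his expected reward reports the correct answer. The verifier can even run in logarithmic time~\cite{AM13,GHRV14}.

\paragraph{\bf Utility gap.}
The strength of this incentive is measured by the \emph{utility gap}. Under a budget of $1$, gap $\gamma$ means that a wrong answer loses at least $1/\gamma$. Equivalently, a client who wants a lie to cost one dollar must put $\gamma$ dollars at stake. Smaller is better.

Chen, McCauley and Singh~\cite{CMS18} asked how far very efficient verification can be combined with a strong gap. They pointed out that the known logarithmic-time protocols have only polynomial gap, and they obtained stronger gaps by allowing the verifier polynomial time. Since the gap is the client's budget, it matters a great deal which polynomial a sublinear verifier has to accept. We study this exponent.

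\paragraph{\bf Counting and parity.}
Counting is the central task of the area. It underlies the rational proofs for $\#\mathsf P$, the counting hierarchy and threshold circuits~\cite{AM12,AM13}. Two methods for it are known. Brier's scoring rule~\cite{Brier} takes one round and has gap $n^2$. Following a random path down a tree of partial sums, as in~\cite{CG15}, has gap $n$, but needs many rounds if messages are short. This raises two questions. Can a constant number of short messages beat the scoring rule? Can they match the tree?

\subsection{Results and Contributions}

Let $q$ be the number of input bits read, and let $c$ be the number of bits sent by the prover. Throughout, the verifier's challenges do not depend on the input. This is automatic for public coins, and private coins are allowed too. A verifier is \emph{non-adaptive} if its coins alone determine which input positions it reads. Both methods above are non-adaptive, as are our protocols. Our lower bounds place no limit on running time, randomness or the length of challenges.

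\paragraph{\bf Beating the Brier rule.}
We give a three-round protocol for exact counting with gap $O(n^{3/2})$, one query and $O(\log n)$ communication (Theorem~\ref{thm:count}). For a $\#\mathsf P$ function with $\ell$-bit witnesses, the gap improves from $4^\ell$ to $O(2^{3\ell/2})$.

\paragraph{\bf Tight exponents for short conversations.}
Let $c$ and $q$ be polylogarithmic.
\begin{itemize}
\item {\bf One round.} A non-adaptive verifier needs gap $n^2/\polylog n$ for parity and for counting (Theorem~\ref{thm:one}). For such verifiers the Brier rule is optimal up to polylogarithmic factors, and the challenge in our protocol cannot be removed.
\item {\bf One challenge.} If the conversation is an answer, a challenge and a response, then parity needs gap $n^{3/2}/\polylog n$ (Theorem~\ref{thm:challenge}). This holds for adaptive verifiers too, and our protocol matches it.
\end{itemize}

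\paragraph{\bf A trade-off for every number of rounds.}
Every non-adaptive protocol for parity with $k$ prover messages and $q<n/2$ satisfies
\[
\gamma\ \ge\ \frac{n}{3kq}\sqrt{\frac{(n/2q)^{1/k}}{c}} .
\]
The same holds for any function, with its average sensitivity in place of $n$ (Theorem~\ref{thm:many}). For non-adaptive verifiers this determines, up to constant factors, the communication needed for optimal gap at each fixed $k$. It also determines the number of rounds needed for near-linear gap at polylogarithmic cost, and it separates one prover from two (Corollaries~\ref{cor:trade} and~\ref{cor:two}).

Table~\ref{tab} collects the bounds. In its third row we do not determine the exponent.

\begin{table}[h]
\centering
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}l}
\hline
Conversation & Achieved & Lower bound & Holds for\\
\hline
One round & $n^2$ \cite{AM12} & $n^2$ & non-adaptive\\
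Answer, challenge, response & $n^{3/2}$ & $n^{3/2}$ & adaptive too\\
Constant $k\ge2$ prover messages & $n^{3/2}$ & $n^{1+1/(2k)}$ & non-adaptive\\
$\lceil\log n/\log\log n\rceil$ prover messages & $n$ (tree) & $n$ & adaptive too\\
\hline
\end{tabular}
\medskip
\caption{The gap of parity with one prover and polylogarithmic $c$ and $q$. Polylogarithmic factors are omitted. The last row is elementary.}
\label{tab}
\end{table}

\subsection{Additional Related Work}

Guo, Hub\'a\v{c}ek, Rosen and Vald~\cite{GHRV14,GHRV16} studied the gap under the name \emph{reward gap}, and built rational arguments in which a lie causes a noticeable loss. Further constructions appear in~\cite{CG15,CG17,CGG24}. Multiple provers were introduced in~\cite{CMS16}, and~\cite{CMS18} used a second prover to save communication. Musatov and Potapov~\cite{MP23} proved a communication lower bound for one-round proofs of parity in which the verifier sees only independent samples. Our verifiers also know which positions they read, and Theorem~\ref{thm:count} exploits this. We know of no earlier superlinear lower bound on the gap of parity for such verifiers.

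The closest technical precedent concerns neural networks. Ardeshir, Hsu and Sanford~\cite{AHS23} showed that averaging over random sign vectors saves a factor $\sqrt n$ in the norm of a two-layer ReLU network for parity, and that this saving is optimal. Our protocol rests on the same phenomenon. We must additionally make the payment incentive compatible and obtain the exact count. A two-layer network is the analogue of a protocol with one query and a one-bit response. Our lower bounds allow long messages, over which the prover maximizes, and many queries.

Hartline, Li, Shan and Wu~\cite{HLSW} optimize scoring rules for a given prior. Here the input is worst-case, and the challenge supplies the randomness. Gur and Rothblum~\cite{GR17} proved a round hierarchy for interactive proofs of proximity, where the verifier only has to reject inputs far from the language. Theorem~\ref{thm:many} plays a role like that of Boppana's bound on the average sensitivity of bounded-depth circuits~\cite{Bop97}. We credit our analytic tools where they are used.

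\section{Preliminaries}

We use the model of~\cite{AM12,CMS18}, and count queries to the input in place of time.

Let $f$ be a function on $\{0,1\}^n$. The prover knows the input $x$, and the verifier holds a finite private random string $\omega$. They exchange $m_1,a_1,m_2,\dots,a_{k-1},m_k$, where the $m_j$ are the prover's messages and the $a_j$ are the verifier's \emph{challenges}. This counts as $2k-1$ rounds. The first message determines the \emph{answer}, which is the claimed value of $f(x)$. Each challenge $a_j$ is a function of $\omega,m_1,\dots,m_j$ only. After the conversation the verifier reads some bits of $x$ and pays $R\in[0,1]$.

We write $|x|$ for the number of ones in $x$. \emph{Counting} is the function $|x|$, and \emph{parity} is $|x|\bmod 2$. The string $x^i$ is $x$ with bit $i$ flipped, and $x^{ij}=(x^i)^j$. For a function $g$, let
\[
\partial_i g(x)=g(x)-g(x^i).
\]
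Unless stated otherwise, $\E$ is over a uniform $x$ and $\log$ has base $2$. Ties between optimal messages are broken by a fixed rule.

\subsection{Utility Gap and Costs}

\begin{definition}
A protocol for $f$ has \emph{utility gap} $\gamma$ if, on every input, every strategy giving a wrong answer has expected payment at least $1/\gamma$ below the optimum.
\end{definition}

The prover's messages have fixed positive lengths that sum to $c$. The verifier reads at most $q$ bits, where $1\le q\le n$. An \emph{adaptive} verifier may choose each position using $\omega$, the messages and the bits already read. A \emph{non-adaptive} verifier reads a set $S(\omega)$ determined by $\omega$. Logarithmic time and communication, as in~\cite{CMS18}, give $c,q=O(\log n)$.

We record the standard bounds.

\begin{proposition}\label{prop:base}
\begin{enumerate}
\item[(a)] Counting and parity have one-round non-adaptive protocols with $q=1$, $c=O(\log n)$ and gap $n^2$.
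\item[(b)] For all $k$ and $q$, parity has a non-adaptive protocol with $k$ prover messages, $c=O(k(n/q)^{1/k})$ and gap $\lceil n/q\rceil$.
\item[(c)] Every protocol for parity has gap at least $n/q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The prover reports $N\in\{0,\dots,n\}$ and receives $1-(N/n-x_i)^2$ for a random $i$. His expected loss is $(N-|x|)^2/n^2$.

(b) Split $x$ into $b=\lceil n/q\rceil$ blocks of at most $q$ bits. Make them the leaves of a tree of depth $k$ and arity at most $\lceil b^{1/k}\rceil$. The answer labels the root. The verifier picks a uniform leaf and reveals the path to it one step at a time. At each internal node on the path, the prover labels its children. The verifier pays $1$ if each internal label on the path is the parity of its children's labels, and the chosen leaf's label is the parity of its block. Otherwise it pays $0$. Honesty earns $1$. A strategy labels the whole tree, and if the root label is wrong then at least one path fails.

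(c) Choose an input $x$ whose optimal payment is largest. Under its optimal strategy, some position $i$ is read with probability at most $q/n$. On $x^i$ the same strategy gives the wrong answer and loses at most $q/n$. \qed
\end{proof}

\subsection{A Concentration Inequality}

A \emph{flow} is a family of real functions $F_1,\dots,F_n$ on $\{0,1\}^n$ with $F_i(x^i)=-F_i(x)$. Its \emph{divergence} is $Q=\sum_iF_i$. It is \emph{$v$-bounded} if
\[
\sum_i|F_i(x)|\,|\partial_iQ(x)|\le v\qquad\text{for all }x.
\]
The next lemma is an instance of Chatterjee's method of exchangeable pairs~\cite{Cha07}.

\begin{lemma}\label{lem:flow}
If $Q_1,\dots,Q_M$ are divergences of $v$-bounded flows and $M\le2^c$, then $\E\max_mQ_m\le\sqrt{vc}$.
\end{lemma}

\begin{proof}
Fix one flow and $t>0$. Pair $x$ with $x^i$ and use $|e^a-e^b|\le|a-b|(e^a+e^b)/2$. This gives
\[
\E[F_ie^{tQ}]=\tfrac12\E\big[F_i(x)\big(e^{tQ(x)}-e^{tQ(x^i)}\big)\big]
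\le\tfrac t2\,\E\big[|F_i|\,|\partial_iQ|\,e^{tQ}\big].
\]
Summing over $i$, we get $\frac{d}{dt}\ln\E e^{tQ}\le vt/2$, so $\E e^{tQ}\le e^{vt^2/4}$. By Jensen's inequality,
\[
\E\max_mQ_m\le\frac1t\ln\sum_m\E e^{tQ_m}\le\frac ct+\frac{vt}4 .
\]
Optimizing over $t$ proves the claim. \qed
\end{proof}

\section{Counting with Utility Gap $O(n^{3/2})$}

\begin{theorem}\label{thm:count}
Counting and parity have non-adaptive public-coin protocols with utility gap $O(n^{3/2})$ that consist of an answer, a challenge and a response. The total communication is $O(\log n)$. The verifier reads one input bit, and performs $O(1)$ integer and finite-field operations on $O(\log n)$-bit numbers.
\end{theorem}

The Brier rule spreads its budget over $n$ possible reports. A quadratic score can be more sharply curved if the reported quantity is known to lie in a short interval. We therefore have the prover report a randomly weighted sum of the input. This sum is congruent to $|x|$ modulo a power of two $p$, and is usually $O(\sqrt{pn})$ in absolute value. A prover who has announced a wrong count is forced into the wrong residue class for some $p$.

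By padding with zeros, assume that $n\ge8$ is a power of two. Identify the positions with distinct elements of the field $\mathbb F_{2n}$. The protocol is in Figure~\ref{fig}.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{enumerate}
\item The prover sends the answer $N\in\{0,\dots,n\}$.
\item The verifier picks $j\in\{1,\dots,\log n+1\}$ with probability $2^{-\lceil j/2\rceil-1}$. With the remaining probability it stops and pays $0$. It picks uniform $\alpha,\beta\in\mathbb F_{2n}$ and sends $(j,\alpha,\beta)$.

Let $p=2^j$ and $B=\lceil3\sqrt{pn}\rceil$. Let $w_i=1-p$ if the first $j$ bits of $\alpha i+\beta$ are zero, and $w_i=1$ otherwise.
\item The prover sends an integer $z\in[-B,B]$ such that $z\equiv N\pmod p$ or $|z|=B$. Any other response is paid $0$.
\item The verifier reads $x_i$ at a uniform position $i$ and pays
\[
R=\frac12+\frac{2znw_ix_i-z^2}{6Bpn}.
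\]
\end{enumerate}
\end{minipage}}
\caption{A three-round rational proof for counting.}
\label{fig}
\end{figure}

\begin{proof}[of Theorem~\ref{thm:count}]
Since $pn\ge16$, we have $B\le4\sqrt{pn}\le pn$. So the numerator in Step~4 has absolute value at most $3Bpn$, and $R\in[0,1]$.

Fix a challenge and let $Y=\sum_iw_ix_i$. An allowed response $z$ has expected payment
\[
\frac12+\frac{Y^2-(z-Y)^2}{6Bpn}.
\]
Over all integers in $[-B,B]$, this is maximized by the one nearest to $Y$. Since $Y\equiv|x|\pmod p$, that response is allowed when $N=|x|$. Thus a wrong answer never gains on any challenge.

Suppose $N\ne|x|$. There is a $j\le\log n+1$ such that $N-|x|$ is an odd multiple of $p/2=2^{j-1}$. This $j$ is chosen with probability at least $1/(3\sqrt p)$. Given $j$, the weights are pairwise independent, with mean $0$ and variance $p-1$. By Chebyshev's inequality, $|Y|\le2\sqrt{pn}$ with probability at least $3/4$.

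In that event every allowed $z$ has $|z-Y|\ge p/2$. If $z\equiv N$, this follows from $z-Y\equiv p/2\pmod p$. If $|z|=B$, it follows from $B-|Y|\ge\sqrt{pn}$ and $p\le2n$. The expected loss is therefore at least
\[
\frac1{3\sqrt p}\cdot\frac34\cdot\frac{p^2/4}{6\cdot4\sqrt{pn}\cdot pn}=\frac1{384\,n^{3/2}}.
\]
For parity, let $N$ be a single bit and always take $j=1$. \qed
\end{proof}

Taking $x$ to be the truth table of a polynomial-time predicate gives the following.

\begin{corollary}
Every $\#\mathsf P$ function with $\ell$-bit witnesses has a three-round rational proof with a polynomial-time verifier, $O(\ell)$ communication and utility gap $O(2^{3\ell/2})$.
\end{corollary}

\section{Protocols with One Round}

One might hope to remove the challenge by letting the prover choose the weights. For non-adaptive verifiers, no such change can work.

\begin{theorem}\label{thm:one}
Every one-round non-adaptive protocol for parity or counting has utility gap
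\[
\gamma=\Omega\!\left(\frac{n^2}{q^3(c+\log n)\log^4n}\right).
\]
\end{theorem}

The proof builds a distribution on inputs from the payment rule, and runs a random walk that preserves it. A message that was optimal at the start of the walk stays nearly optimal at all times. Its loss is an analytic function of time, so the initial rate of loss is small as well. The utility gap bounds this rate from below.

We need two lemmas. The first is a zero-freeness statement, proved by an induction in the style of Barvinok~\cite{Bar16}.

\begin{lemma}\label{lem:zero}
Let $\phi=\sum_S\phi_S$ be a complex function on $\{0,1\}^N$, where $|S|\le q$ and $\phi_S$ depends only on the coordinates in $S$. Suppose $\sum_{S\ni i}\|\phi_S\|_\infty\le1/(4q)$ for every $i$. Then $Z=\sum_xe^{\phi(x)}$ is nonzero, and
\[
\Big|\sum_xg(x)e^{\phi(x)}\Big|\le2\|g\|_\infty|Z|
\]
for every $g$ that depends on at most $q$ coordinates.
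\end{lemma}

\begin{proof}
We use induction on $N$. The case $N=0$ is trivial. The hypothesis is preserved by fixing coordinates and by convex combinations.

Let $T$ be a nonempty set of at most $q$ coordinates that includes those on which $g$ depends. For $y\in\{0,1\}^T$, let $\phi^y$ be the restriction of $\phi$, and let $Z_y$ be the corresponding part of $Z$. Suppose $y$ and $y'$ differ only at $i$. For $t\in[0,1]$, let $Z(t)$ be the sum associated with $(1-t)\phi^y+t\phi^{y'}$. By induction $Z(t)\ne0$, and
\[
\left|\frac{Z'(t)}{Z(t)}\right|\le\sum_{S\ni i}2\,\|\phi^{y'}_S-\phi^y_S\|_\infty\le\frac1q .
\]
So the angle between $Z_y$ and $Z_{y'}$ is at most $1/q$. Hence every $Z_y$ is within angle $1$ of $Z_{0\cdots0}$, and
\[
|Z|\ge\cos(1)\sum_y|Z_y|\ge\tfrac12\sum_y|Z_y|>0 .
\]
Both claims follow. \qed
\end{proof}

The second lemma uses two classical facts about a real polynomial $P$ of degree at most $D$ with $|P|\le1$ on $[-1,1]$; see~\cite{Riv}. Markov's inequality gives $|P'|\le D^2$ on $[-1,1]$. Chebyshev's bound gives $|P(y)|\le\cosh(D\operatorname{arccosh}|y|)$ for real $|y|\ge1$. Using Markov's inequality for query lower bounds goes back to Nisan and Szegedy~\cite{NS94}.

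\begin{lemma}\label{lem:extrap}
Let $g$ be analytic on a neighborhood of the disc $|z|\le2\rho$, and real on the real axis. Let $D\ge1$ be an integer. Suppose $|g|\le\varepsilon$ on $[0,\rho]$ and $|g|\le2^D\varepsilon$ on the disc. Then
\[
|g'(0)|\le4D^2\varepsilon/\rho\qquad\text{and}\qquad|g(-\rho/D^2)|\le9\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $g$ of degree $D$. Cauchy's estimates give $|g-P|\le\varepsilon$ for $|z|\le\rho$, so $|P|\le2\varepsilon$ on $[0,\rho]$. Rescale this interval to $[-1,1]$. Markov's inequality gives the first claim, since $P'(0)=g'(0)$. Since $\operatorname{arccosh}(1+2/D^2)\le2/D$, Chebyshev's bound gives $|P(-\rho/D^2)|\le2\varepsilon\cosh2<8\varepsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
Let $\theta=2q/n$. Fix to $0$ every coordinate that is read with probability more than $\theta$. At least $n/2$ coordinates remain free, and we work on their subcube. The expected payment for a message $m$ has the form
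\[
h_m=\sum_Sp_S\,g_{m,S},\qquad\sum_Sp_S=1,\qquad\sum_{S\ni i}p_S\le\theta .
\]
Here $|S|\le q$, and $g_{m,S}$ takes values in $[0,1]$ and depends only on $S$. Let $u=\max_mh_m$, and let $m(x)$ be an optimal message at $x$. Every flip changes the correct answer, so
\begin{equation}\label{eq:edge}
u(x^i)-h_{m(x)}(x^i)\ge1/\gamma\qquad\text{for all $x$ and all free $i$.}
\end{equation}
Put $\beta=1/(12q\theta)=n/(24q^2)$, $\ell=\ln(2^cn)$ and $D=\lceil\log(7n)\rceil$. We may assume $n\ge2$, so $\ell\ge1$.

\smallskip\noindent{\bf Step 1: the distribution.}
Choose a message that maximizes $\sum_xe^{\beta h_m(x)}$, and call its payment function $h_*$. Let $\pi(x)$ be proportional to $e^{\beta h_*(x)}$. Define
\[
\Delta_m=h_m-h_*,\qquad\Lambda_m(s)=\ln\E_\pi e^{s\Delta_m}.
\]
By the choice of $h_*$ we have $\Lambda_m(\beta)\le0$. Jensen's inequality then gives
\begin{equation}\label{eq:upper}
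\E_\pi\max_m\Delta_m\le\ell/\beta .
\end{equation}

Call $m$ \emph{frequent} if $m(x)=m$ with probability at least $e^{-\ell}$ under $\pi$. The other messages together have probability at most $1/n$. Let $m$ be frequent. Since $\Delta_m\ge0$ wherever $m$ is optimal, $\Lambda_m\ge-\ell$ on $[0,\beta]$. Since $\Lambda_m$ is convex and $\Lambda_m(0)=0$, also $\Lambda_m\le0$ there.

For complex $|s|\le2\beta$, the function $\beta h_*+s\Delta_m$ satisfies Lemma~\ref{lem:zero}, because $3\beta\theta=1/(4q)$. So $\Lambda_m$ extends analytically to a neighborhood of this disc. On the disc, $|\Lambda_m'|\le2\sum_Sp_S=2$, and hence $|\Lambda_m|\le4\beta\le n$. Lemma~\ref{lem:extrap}, with $\rho=\beta$ and $\varepsilon=\ell$, gives
\begin{equation}\label{eq:lower}
\Lambda_m(-\beta/D^2)\le9\ell\qquad\text{for every frequent }m.
\end{equation}

\smallskip\noindent{\bf Step 2: an old message loses little.}
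Let $X_t$ be the continuous-time chain that starts from $\pi$ and flips coordinate $i$ at rate
\[
r_i(x)=\exp\big(-\beta\,\partial_ih_*(x)/2\big)\ge1/2 .
\]
The chain is reversible with respect to $\pi$. Its generator is $\cL g=-\sum_ir_i\,\partial_ig$, and we write $P_t=e^{t\cL}$. For $t\ge0$, stationarity gives
\begin{equation}\label{eq:G}
G(t):=\E\big[u(X_t)-h_{m(X_0)}(X_t)\big]
=\E_\pi\Big[\max_m\Delta_m(x)-(P_t\Delta_{m(x)})(x)\Big].
\end{equation}
In the last term, $P_t$ acts on $\Delta_m$ with $m$ held fixed. The first expression and \eqref{eq:edge} show that
\begin{equation}\label{eq:slope}
G(t)\ge0\qquad\text{and}\qquad G'(0)\ge n/(4\gamma).
\end{equation}

Let $s=\beta/D^2$. For frequent $m$, Jensen's inequality, stationarity and \eqref{eq:lower} give
\[
\E_\pi e^{-sP_t\Delta_m}\le\E_\pi e^{-s\Delta_m}\le e^{9\ell}.
\]
So the maximum of $-P_t\Delta_m$ over frequent $m$ has expectation at most $10\ell/s$. The other messages add at most $2/n$ to \eqref{eq:G}, since $|\Delta_m|\le1$. Together with \eqref{eq:upper}, this gives
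\[
G(t)\le\varepsilon:=12\ell D^2/\beta\qquad\text{for all }t\ge0 .
\]

\smallskip\noindent{\bf Step 3: complex times.}
We bound the powers of $\cL$ by a standard argument for local dynamics; compare~\cite{Rob68}. For $0\le a\le1/q$, let $\|g\|_{(a)}$ be the infimum of $\sum_Te^{a|T|}\|g_T\|_\infty$ over all decompositions $g=\sum_Tg_T$ in which $g_T$ depends only on $T$. This norm is submultiplicative and dominates $\|g\|_\infty$.

We have $\|\partial_ih_*\|_{(a)}\le e\theta$, so $\|r_i\|_{(a)}\le\exp(e\beta\theta/2)\le2$. Also $\partial_ig_T=0$ for $i\notin T$. For $0\le a'<a\le1/q$, every decomposition therefore gives
\[
\|\cL g\|_{(a')}\le4\sum_T|T|e^{a'|T|}\|g_T\|_\infty
\le\frac4{e(a-a')}\sum_Te^{a|T|}\|g_T\|_\infty .
\]
Apply this $j$ times, decreasing $a$ from $1/q$ to $0$ in equal steps. Since $\|\Delta_m\|_{(1/q)}\le e$, we get
\[
\|\cL^j\Delta_m\|_\infty\le e\,(4jq/e)^j\le e\,j!\,(4q)^j .
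\]
The last expression in \eqref{eq:G} is an entire function of $t$. For $|t|\le1/(8q)$, its absolute value is at most $1+2e<7$. Moreover $7\le2^D\varepsilon$, because $\varepsilon\ge1/n$.

Now apply Lemma~\ref{lem:extrap} to $G$ with $\rho=1/(16q)$. By \eqref{eq:slope},
\[
\frac n{4\gamma}\le G'(0)\le64qD^2\varepsilon=O\!\left(\frac{q^3\ell D^4}n\right),
\]
which proves the theorem. \qed
\end{proof}

\section{Protocols with One Challenge}

We next show that Theorem~\ref{thm:count} has the best exponent for parity among protocols of its shape. Here the prover's response may influence which bits are read.

\begin{theorem}\label{thm:challenge}
Consider a three-round protocol for parity whose first message is the answer alone. The verifier may be adaptive. Then its utility gap is
\[
\gamma=\Omega\!\left(\frac{(n/q)^{3/2}}{\sqrt c\,\log^9n}\right).
\]
\end{theorem}

Let $\chi(x)=(-1)^{|x|}$, and let $U_b(x)$ be the optimal payment after answering $b$. The utility gap says that $\chi\cdot(U_0-U_1)\ge1/\gamma$ everywhere. Each $U_b$ is an average, over challenges, of functions
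\[
u=\max_mh_m .
\]
Here $m$ ranges over at most $2^c$ responses, and $h_m$ is an average of decision trees of depth at most $q$ with leaves in $[0,1]$. So it suffices to show that every such $u$ satisfies
\begin{equation}\label{eq:corr}
|\E[\chi u]|=O\big((q/n)^{3/2}\sqrt c\,\log^9n\big).
\end{equation}

Fix $u$, and let $m(x)$ be an optimal response at $x$. A \emph{square} is a set $\{x,x^i,x^j,x^{ij}\}$ with $i\ne j$. The average of $\chi u$ over it is $\pm\partial_i\partial_ju(x)/4$. A square is \emph{$\eta$-flat} if the four values of $u$ on it differ by at most $\eta$. Let $\kappa_{ij}(x)=|\partial_i\partial_ju(x)|$ if the square is $\eta$-flat, and $\kappa_{ij}(x)=0$ otherwise.

We first bound the contribution of flat squares. We then show that flat squares can tile almost all of the cube.

\begin{lemma}\label{lem:flat}
For every $\eta>0$, we have $\sum_{i\ne j}\E\kappa_{ij}\le16q^2+32nq\sqrt{\eta c}$.
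\end{lemma}

\begin{proof}
Consider one decision tree $T$. Then $\partial_i\partial_jT(x)=0$ unless $T$ reads $i$ or $j$ on $x$. It is also zero unless $T$ reads $j$ on $x$ or on $x^i$, and likewise with $i$ and $j$ exchanged. So it is nonzero for at most $4q^2$ ordered pairs. Averaging over trees gives
\begin{equation}\label{eq:hess}
\sum_{i,j}|\partial_i\partial_jh_m(x)|\le8q^2\qquad\text{for all $m$ and $x$.}
\end{equation}

Let $\psi(t)$ be the point of $[-2\eta,2\eta]$ nearest to $t$. This function is odd, nondecreasing and $1$-Lipschitz. For each $m$, the functions $\psi(\partial_ih_m)$ form a flow, which is $16\eta q^2$-bounded by \eqref{eq:hess}. Define
\begin{align*}
R_i(x)&=u(x^i)-h_{m(x)}(x^i)=(\partial_ih_{m(x)})(x)-\partial_iu(x),\\
\bar R_i(x)&=\psi\big((\partial_ih_{m(x)})(x)\big)-\psi\big(\partial_iu(x)\big).
\end{align*}
As before, differences of $h_{m(x)}$ are taken with the message held fixed. Both quantities are nonnegative. Since $\E\psi(\partial_iu)=0$, Lemma~\ref{lem:flow} gives
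\begin{equation}\label{eq:regret}
\sum_i\E\bar R_i\le4q\sqrt{\eta c}.
\end{equation}

Suppose the square at $x$ in directions $i,j$ is flat. Then $|\partial_iu(x)|\le\eta$, so $\bar R_i(x)\ge\min(R_i(x),\eta)$. The same holds for $j$. Flatness also gives $-\partial_i\partial_ju(x)\le2\eta$. From $u(x^{ij})\ge h_{m(x)}(x^{ij})$ we get
\[
-\partial_i\partial_ju(x)\le R_i(x)+R_j(x)+|(\partial_i\partial_jh_{m(x)})(x)| .
\]
Combining these bounds,
\[
\max\big(0,-\partial_i\partial_ju(x)\big)\le2\bar R_i(x)+2\bar R_j(x)+|(\partial_i\partial_jh_{m(x)})(x)| .
\]
Replacing $x$ by $x^i$ keeps the square and negates $\partial_i\partial_ju$. So $\E\kappa_{ij}$ is at most twice the expectation of the right side. Sum over $i\ne j$ and apply \eqref{eq:hess} and \eqref{eq:regret}. \qed
\end{proof}

For the tiling we use H\aa stad's switching lemma~\cite{Has86}, in the form of~\cite[Section~4.4]{OD14}. Take a DNF of width at most $w$. Keep each variable free independently with probability $p\le1/5$, and fix the others uniformly. Then the restricted function has decision-tree depth at least $t$ with probability at most $(5pw)^t$.

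\begin{lemma}\label{lem:tile}
Let $w=\lceil5\log n\rceil$, $d=100w^3$ and $\eta=4d^2q/n$. For $n$ large enough that $d\le n$,
\[
|\E[\chi u]|\le6n^{-4}+(d/n)^2\sum_{i\ne j}\E\kappa_{ij}.
\]
\end{lemma}

\begin{proof}
Let $\delta=\eta/2$. For an input $y$, let $H(y)$ be the set of positions that the random tree defining $h_{m(y)}$ reads on $y$ with probability at least $\delta/d$. Then $|H(y)|\le qd/\delta=n/(2d)$.

Choose a uniform set $J$ of $d$ positions and fix the others uniformly. This defines a subcube $C$. Call $y\in C$ \emph{good} if $|H(y)\cap J|\le w$. A uniform point of $C$ is uniform on $\{0,1\}^n$ and independent of $J$. So it fails to be good with probability at most $\binom dw(2d)^{-w}\le n^{-5}$.

Suppose $y,z\in C$ agree on $H(y)$. They differ in at most $d$ positions, each of which is read on $y$ with probability less than $\delta/d$. Hence
\begin{equation}\label{eq:cert}
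u(z)\ge h_{m(y)}(z)\ge u(y)-\delta .
\end{equation}
For each integer $0\le t\le1/\delta$, define a DNF $\Phi_t$ on $C$. It has one term for each good $y$ with $u(y)\ge t\delta$, and this term tests agreement with $y$ on $H(y)\cap J$. There are at most $n$ such formulas. Each has width at most $w$, and $\Phi_{t+1}$ implies $\Phi_t$.

Let the \emph{level} of $z$ be the largest $t$ with $\Phi_t(z)=1$, or $-1$ if there is none. A good point $z$ of level $t$ satisfies
\[
(t-1)\delta\le u(z)<(t+1)\delta .
\]
The lower bound comes from \eqref{eq:cert}, and the upper bound comes from the term of $z$ itself. So four good points of the same level that form a square form an $\eta$-flat one.

Restrict $C$ further with $p=1/(10w)$, obtaining a subcube $C'$. Except with probability $n2^{-w}\le n^{-4}$, every $\Phi_t$ has decision-tree depth at most $w$ on $C'$. Binary search then computes the level with a decision tree of depth at most $w^2$. The expected dimension of $C'$ is $10w^2$. By a Chernoff bound, the dimension is at least $5w^2$ except with probability $n^{-4}$.

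When both events hold, each leaf of this tree is a subcube of dimension at least two. So $C'$ can be partitioned into squares of constant level, with directions in $J$. The squares containing a point that is not good cover an expected fraction of at most $4n^{-5}$. The others are flat. Averaging $\chi u$ square by square gives
\[
|\E[\chi u]|\le2n^{-4}+4n^{-5}+\E\sum_{i\ne j\in J}\kappa_{ij}(z),
\]
where $z$ is uniform in $C'$. This $z$ is uniform on $\{0,1\}^n$ and independent of $J$. Each pair of positions lies in $J$ with probability at most $(d/n)^2$, and the lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:challenge}]
Lemmas~\ref{lem:flat} and~\ref{lem:tile} give
\[
|\E[\chi u]|\le6n^{-4}+16d^2(q/n)^2+64d^3(q/n)^{3/2}\sqrt c .
\]
Since $d=O(\log^3n)$ and $q\le n$, this proves \eqref{eq:corr}. \qed
\end{proof}

\section{Protocols with Many Rounds}

The \emph{average sensitivity} of $f$ is the expected number of positions $i$ with $f(x^i)\ne f(x)$. It equals $n$ for parity and for counting.

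\begin{theorem}\label{thm:many}
Let $f$ have average sensitivity $\sigma>2q$. Every non-adaptive protocol for $f$ with $k$ prover messages has utility gap
\[
\gamma\ \ge\ \frac{\sigma}{3kq}\sqrt{\frac{(\sigma/2q)^{1/k}}c}.
\]
\end{theorem}

We follow the conditional probability that a position will be read. For most positions it starts small, and for a position that is read it ends at $1$. So at some challenge it crosses one of $k$ geometrically spaced thresholds. We charge the loss from misrepresenting that position to the first crossing. Few positions cross on any one challenge, and the prover has to speak before he sees it. Lemma~\ref{lem:flow} then shows that the charges nearly cancel.

\paragraph{\bf The game tree.}
Append a final challenge $a_k=\omega$, which changes nothing. A \emph{node} of depth $j\in\{1,\dots,k+1\}$ is a transcript $\tau=(m_1,a_1,\dots,m_{j-1},a_{j-1})$ consistent with some $\omega$. Condition $\omega$ on being consistent with $\tau$, and define the following:
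\begin{itemize}
\item $u_\tau(x)$ is the optimal expected payment from $\tau$ on input $x$;
\item $\mu_\tau(i)$ is the probability that $i\in S(\omega)$;
\item $p(a\mid\tau,m)$ is the probability of challenge $a$ after the next message $m$.
\end{itemize}
The last two do not depend on $x$. At depths up to $k$,
\[
u_\tau=\max_mh_{\tau,m},\qquad h_{\tau,m}=\sum_ap(a\mid\tau,m)\,u_{\tau ma}.
\]
Because the verifier is non-adaptive, for every $m$ we have
\begin{equation}\label{eq:mu}
\mu_\tau=\sum_ap(a\mid\tau,m)\,\mu_{\tau ma},\qquad
\sum_i\mu_\tau(i)\le q,\qquad
|\partial_iu_\tau|\le\mu_\tau(i).
\end{equation}
The two inequalities hold at depth $k+1$ as well. For the last one, note that a fixed strategy earns the same on $x$ and $x^i$ whenever $i\notin S(\omega)$.

Let $K=(\sigma/2q)^{1/k}$ and $\lambda_j=(2q/\sigma)K^{j-1}$, so that $\lambda_{k+1}=1$. Let $\tau$ have depth $j$, and let $\tau_1,\dots,\tau_j=\tau$ be the nodes leading to it. Its set of \emph{light} positions is
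\[
L_\tau=\{i:\ \mu_{\tau_l}(i)<\lambda_l\text{ for all }l\le j\}.
\]
The contribution of positions that stop being light at the next challenge is
\[
Q_{\tau,m}=\sum_ap(a\mid\tau,m)\sum_{i\in L_\tau\setminus L_{\tau ma}}\partial_iu_{\tau ma}.
\]

\begin{lemma}\label{lem:cross}
Each $Q_{\tau,m}$ is the divergence of a $(2q^2/K)$-bounded flow.
\end{lemma}

\begin{proof}
Let $\tau$ have depth $j$. Write $p_a=p(a\mid\tau,m)$ and $H_a=L_\tau\setminus L_{\tau ma}$. The flow is
\[
F_i=\sum_{a:\,i\in H_a}p_a\,\partial_iu_{\tau ma}.
\]
It vanishes for $i\notin L_\tau$. For $i\in L_\tau$, \eqref{eq:mu} gives $|F_i|\le\mu_\tau(i)<\lambda_j$.

Every $i\in H_a$ has $\mu_{\tau ma}(i)\ge\lambda_{j+1}$, so $|H_a|\le q/\lambda_{j+1}$. For all positions $i$ and $l$, we have $|\partial_l\partial_iu_{\tau ma}|=|\partial_i\partial_lu_{\tau ma}|\le2\mu_{\tau ma}(l)$. Hence
\[
|\partial_lQ_{\tau,m}|\le\sum_ap_a\,\frac{2q}{\lambda_{j+1}}\,\mu_{\tau ma}(l)=\frac{2q}{\lambda_{j+1}}\,\mu_\tau(l).
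\]
It follows that $\sum_l|F_l|\,|\partial_lQ_{\tau,m}|\le2q^2\lambda_j/\lambda_{j+1}=2q^2/K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:many}]
Choose $x$ uniformly and independently of $\omega$, and let the prover play optimally for $x$. Let $\tau_j$ and $m_j$ be the resulting nodes and messages. Taking expectations over both $x$ and $\omega$, define
\[
A_j=\E\sum_{i\in L_{\tau_j}}(\partial_iu_{\tau_j})(x),\qquad
B_j=\E\sum_{i\in L_{\tau_j}}(\partial_ih_{\tau_j,m_j})(x).
\]
The differences are taken with the transcript held fixed. The root $\tau_1$ does not depend on $x$, so $A_1=0$. At depth $k+1$ no light position is read, so $A_{k+1}=0$.

Since $m_j$ is optimal for $x$,
\[
B_j-A_j=\E\sum_{i\in L_{\tau_j}}\big[u_{\tau_j}(x^i)-h_{\tau_j,m_j}(x^i)\big],
\]
and every summand is nonnegative. For $j=1$, a summand is at least $1/\gamma$ whenever $f(x^i)\ne f(x)$. At most $q/\lambda_1=\sigma/2$ positions are not light at the root. Hence $B_1-A_1\ge\sigma/(2\gamma)$.

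Given $x$, $\tau_j$ and $m_j$, the next challenge has distribution $p(\cdot\mid\tau_j,m_j)$. Therefore
\[
B_j=A_{j+1}+\E\,Q_{\tau_j,m_j}(x).
\]
For fixed $\omega$, the pair $(\tau_j,m_j)$ is determined by the prover's messages, so it takes at most $2^c$ values. Lemmas~\ref{lem:flow} and~\ref{lem:cross} thus give $\E\,Q_{\tau_j,m_j}(x)\le q\sqrt{2c/K}$. Summing over $j$,
\[
\frac\sigma{2\gamma}\le\sum_{j=1}^k(B_j-A_j)=\sum_{j=1}^k(B_j-A_{j+1})\le kq\sqrt{2c/K}.
\]
The theorem follows because $2\sqrt2<3$. \qed
\end{proof}

The theorem shows that the tree protocol is optimal in two senses.

\begin{corollary}\label{cor:trade}
Consider single-prover non-adaptive protocols for parity with $q<n/2$.
\begin{enumerate}
\item[(a)] For each fixed $k$, the least $c$ that allows gap $O(n/q)$ is $\Theta((n/q)^{1/k})$.
\item[(b)] With $c$ and $q$ polylogarithmic, gap $n\polylog n$ requires $\Omega(\log n/\log\log n)$ rounds. Gap $n$ is achievable in $O(\log n/\log\log n)$ rounds with $q=1$ and $c=O(\log^2n)$.
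\end{enumerate}
\end{corollary}

\begin{proof}
Both upper bounds are Proposition~\ref{prop:base}(b). The lower bound in (a) is immediate from Theorem~\ref{thm:many}. In (b) we have $k\le c$, so the theorem gives $(n/2q)^{1/k}\le\polylog n$. \qed
\end{proof}

Finally, consider two cooperating provers who cannot communicate during the protocol, as in~\cite{CMS16}. The protocol below applies the cross-checking idea of~\cite[Lemma~1]{CMS18} to the tree. The new part is that one prover cannot match it.

\begin{corollary}\label{cor:two}
Parity has a three-round non-adaptive protocol with two provers, one query, $O(\log n)$ communication and gap $O(n\log n)$. For each fixed $k$, every single-prover non-adaptive protocol with $k$ prover messages and polylogarithmic $c$ and $q$ has gap at least $n^{1+1/(2k)}/\polylog n$.
\end{corollary}

\begin{proof}
Use a binary tree of depth $\lceil\log n\rceil$ whose leaves are the input bits. The first prover sends the answer. He then receives a uniform leaf, and labels the children of every internal node on its path. The second prover receives a uniform internal node of that path, and labels its children. The payment is $1$ if the provers agree and the first prover passes the checks of Proposition~\ref{prop:base}(b). Otherwise it is $0$.

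The answer and the second prover's strategy label the whole tree. If the answer is wrong, this labeling fails on the path to some leaf. On that leaf, the first prover either fails a check or disagrees with the second at some node. So the loss is at least $1/(n\lceil\log n\rceil)$. The lower bound is Theorem~\ref{thm:many}. \qed
\end{proof}

\begin{remark}
Two questions remain open. For constant $k\ge2$ and polylogarithmic costs, we place the non-adaptive exponent of parity only between $1+1/(2k)$ and $3/2$. We expect $3/2$ to be the truth. We also do not know whether Theorems~\ref{thm:one} and~\ref{thm:many} hold for adaptive verifiers.
\end{remark}

\end{document}
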